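# Normal Approximation for Weighted Fixed Margin Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted null model fixes the row and column sums of a binary matrix and makes its probability proportional to the product of the weights of its 1's. We prove a central limit theorem for this model that allows any margins, any non-negative weights and any pattern of structural zeros, provided the statistic has large enough variance. For an $m\times n$ matrix with $N=m+n$, a linear statistic with coefficients in $[-1,1]$ and standard deviation $\sigma$ is within Kolmogorov distance $O(\sqrt{L/\sigma})$ of normal. Here $L=\min\{m,n,N(\log N)^{3/2}/\sqrt d\}$, and $d$ is any number such that the entry variances sum to at least $d$ in all but $N/d$ columns. Some such condition is needed, since normality can fail when $\sigma$ has order $N/d$. When $\sigma\gg L$, the maximum likelihood estimate of a weight parameter is asymptotically normal given the margins. The C-score is asymptotically normal when the number of checkerboards has variance much larger than $N^5L\log N$. The bounds are uninformative for very sparse square matrices.

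## 1 Introduction

The dispute between Diamond [1] and Connor & Simberloff [2] over island bird communities made it standard to compare an observed binary matrix with random matrices having the same margins. The usual comparison treats all such matrices as equally likely, and so ignores known habitat preferences. Harrison & Miller [3] allowed for preferences by attaching a weight to each cell. Fout, Fosdick & Hitt [4] built swap and curveball samplers for that model, and showed that weights can overturn a significant C-score [5].

Their study raises three questions about the model itself.

- Given that the margins are fixed, how much does a change of weights move the null distribution?
- Can the weights be estimated from the observed matrix?
- What can be said when some weights are 0? Such *structural zeros* can disconnect the swap chain.

In this paper we answer these questions for statistics of sufficiently large variance.

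### 1.1 Review of Limit Theorems

Earlier results come mainly from combinatorics and from likelihood theory.

#### 1.1.1 Combinatorial Methods

For uniform permutation matrices, normality of linear statistics is Hoeffding's theorem [6], and Bolthausen [7] found the sharp error. Barvinok & Hartigan [8] obtained Gaussian counting formulas for dense matrices whose maximum entropy probabilities stay away from 0 and 1. Isaev & McKay [9] extended this approach to allow a limited set of forbidden cells. Duan, Lyu & Powell [10] recently proved Gaussian fluctuations for weighted Poisson tables and permutations, along sequences with a continuum limit.

For arbitrary weights and zeros, Barvinok [11] approximates the normalizing constant within a factor $e^{O(N\log N)}$. This gives laws of large numbers but is too coarse to determine fluctuations. The recent proof by Fu, Qin & Wang [12] that swaps mix rapidly for all margins concerns equal weights.

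#### 1.1.2 Likelihood Methods

The weighted model is a logistic model with row and column effects, conditioned on its margins. Fernández-Val & Weidner [13], Graham [14] and Yan et al. [15] estimate the weight parameters jointly with these effects. They need effects that are bounded or grow slowly, and the estimates require a bias correction. Graham [14] and Jochmans [16] also study estimates built from four-vertex configurations. These results average over random margins and do not allow general patterns of zeros.

### 1.2 Arbitrary Weights

Our approach compares two independent matrices. Given their sum, the weights cancel, and their difference splits into circuits with independent random signs. We show that no circuit contributes much to a linear statistic. It follows that the variance of the statistic satisfies a differential inequality as the weights are tilted. If the variance changed quickly, it would become infinite at a finite tilt. So it changes slowly, and this yields normality.

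Several ingredients are borrowed. Superposing two configurations and reversing cycles is classical for matchings and related models [17, 18]. Our circuits come from the normal form of Cartier & Foata [19], which also underlies Wilson's cycle popping [20]. Cancellation along a trail uses the forward and backward martingales of Lyons & Zheng [21], and the last step is Stein's method [22].

Section 2 states the results, Section 3 shows how to check their conditions, and Section 4 gives examples. The longer proofs are in the appendices.

## 2 Normal Approximation for Binary Matrices

### 2.1 Probability Model

Let $m,n\ge2$ and $N=m+n$. Let $\mathcal A(\mathbf r,\mathbf c)$ be the set of $m\times n$ binary matrices with row sums $\mathbf r$ and column sums $\mathbf c$. For weights $w_{ij}\ge0$, put

$$\mathbb P(A)=\frac1\kappa\prod_{ij}w_{ij}^{a_{ij}},\qquad A\in\mathcal A(\mathbf r,\mathbf c),\tag{1}$$

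where $0^0=1$ and the normalizing constant $\kappa$ is assumed positive. A *linear statistic* is

$$T=\sum_{ij}z_{ij}a_{ij},\qquad |z_{ij}|\le1.$$

Write $\mu$ and $\sigma^2$ for its mean and variance. Let $\mathbb P_\theta$ be the model with weights $w_{ij}e^{\theta z_{ij}}$, and let $\sigma_\theta^2$ be the variance of $T$ under $\mathbb P_\theta$. The powers of a weight matrix simulated in [4] form such a family.

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a random variable $Y$, put $d_K(Y)=\sup_x|\mathbb P(Y\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

**Definition 2.1.** Let $d_j=\sum_i\operatorname{Var}(a_{ij})$. For $d>0$, the model is *$d$-mobile* if $d_j\ge d$ for all but at most $N/d$ columns.

Every model is 1-mobile. By transposition, rows may be used instead of columns. We fix any $d$ for which the model is $d$-mobile, and set

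$$L=\min\Big\{m,\ n,\ \frac{N(\log N)^{3/2}}{\sqrt d}\Big\}.$$

Since $d\le N$, we have $L\ge1$.

### 2.2 Linear Statistics

**Theorem 1.** *In any model (1), every linear statistic with $\sigma>0$ satisfies*

$$d_K\Big(\frac{T-\mu}{\sigma}\Big)\le C\sqrt{L/\sigma}.$$

*Moreover, there is an absolute constant $C_0$ such that, if $K=C_0L$ and $\sigma\ge K$, then*

$$e^{-2K|\theta|}\le\sigma_\theta^2/\sigma^2\le e^{2K|\theta|}\qquad\text{for }|\theta|\le1/K.\tag{2}$$

The proof is in Appendices A–C. It needs no bound on ratios of weights and no connectivity under swaps. It also places no condition on the rows, so rare species are allowed.

If $d$ has order $N$, normality holds once $\sigma\gg\sqrt N(\log N)^{3/2}$. If instead $\sigma^2$ has order $Nd$, it holds once $d\gg\sqrt N(\log N)^{3/2}$.

### 2.3 Structural Zeros

With structural zeros, a diverging variance does not imply normality, even when every column varies a great deal.

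**Theorem 2.** *For all integers $k\ge1$ and $b\ge2$ there is a model with $m=n=2kb$, in which every column has $d_j\ge d:=k/4$, and a linear statistic that takes two equally likely values and has $\sigma=N/(32d)$.*

*Proof.* Let all margins equal $k$. Place $b$ blocks of size $2k\times2k$ and weight 1 on the diagonal. Join the first row of each block to the first column of the next, cyclically, by one *bridge* cell. Make every other cell a structural zero.

The row total and column total of a block are equal, so all bridges hold the same value. The value 0 is feasible. So is the value 1: fill each block with margins $k$ and a 1 in its first cell, then move that 1 to the bridge in its row. Choose the bridge weights to make the two values equally likely.

The number of 1's on bridges is then 0 or $b$, so $\sigma=b/2=N/(32d)$. Given empty bridges, each block entry has variance $1/4$. Hence $d_j\ge2k/8$. ∎

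Taking $k=1$ gives $\sigma=n/4$. So the sufficient condition $\sigma\gg\min(m,n)$ is the best possible one in terms of $\min(m,n)$ alone.

### 2.4 Estimating the Weights

Let $\hat\theta\in[-\infty,\infty]$ maximize $\mathbb P_\theta(A)$. As the base weights are arbitrary, we may take the true value of $\theta$ to be 0.

**Theorem 3.** *Consider any model (1) and a linear statistic with $\sigma>0$.*

*(a) For every real $\theta$, the total variation distance between $\mathbb P_\theta$ and $\mathbb P$ differs from $2\Phi(|\theta|\sigma/2)-1$ by at most $C\sqrt{L/\sigma}$.*

*(b) Both $d_K(\sigma\hat\theta)$ and $d_K(\sigma_{\hat\theta}\hat\theta)$ are at most $C\sqrt{L/\sigma}$. Here $\sigma_{\hat\theta}\hat\theta$ means $\hat\theta$ if $\hat\theta$ is infinite.*

*(c) Let $T$ instead be a vector of a fixed number of linear statistics, with covariance matrix $\Gamma$, and let $\theta$ be a vector. Along any sequence of models with $\lambda_{\min}(\Gamma)/L^2\to\infty$, the vector $\Gamma^{1/2}\hat\theta$ converges in law to a standard normal vector.*

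So when $\sigma\gg L$, the single number $\theta\sigma$ measures the influence of a change of weights. The usual Wald interval is then asymptotically valid for the margins actually observed, without bias correction. The proof is in Appendix C.

### 2.5 The C-score

The C-score is $Q(A)/\binom m2$, where

$$Q(A)=\frac12\sum_{i\ne i',\,j\ne j'}a_{ij}(1-a_{i'j})\,a_{i'j'}(1-a_{ij'})$$

counts checkerboards. We regard $Q$ as a polynomial with gradient $\nabla Q$, and write $P=\mathbb EA$.

**Theorem 4.** *In any model (1),*

$$\operatorname{Var}\big(Q(A)-\langle\nabla Q(P),A\rangle\big)\le CN^5L\log N.$$

*If $\tau^2=\operatorname{Var}Q(A)>0$, then*

$$d_K\Big(\frac{Q-\mathbb EQ}{\tau}\Big)\le C\Big(\frac{N^5L\log N}{\tau^2}\Big)^{1/4}.$$

The proof is in Appendix E.

## 3 Checking the Conditions

Both $d$ and $\sigma$ can be bounded below without sampling. Call a cell *frozen* if its value is almost surely constant. Let $\hat P=(\hat p_{ij})$ maximize

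$$\sum_{ij\text{ not frozen}}\big[q_{ij}\log w_{ij}-q_{ij}\log q_{ij}-(1-q_{ij})\log(1-q_{ij})\big]$$

over matrices with entries in $[0,1]$ that have the given margins and the frozen values. This is a concave program. Put $\hat d_j=\sum_i\hat p_{ij}(1-\hat p_{ij})$.

Choose any family of cell-disjoint $2\times2$ submatrices with no frozen cell. For each one, let $\zeta=z_{ij}+z_{i'j'}-z_{ij'}-z_{i'j}$. Let $\pi^+$ and $\pi^-$ be the probabilities of its two checkerboard patterns for independent entries with means $\hat P$. Summing over the family, put

$$\hat I=\sum\zeta^2\frac{\pi^+\pi^-}{\pi^++\pi^-}.$$

**Theorem 5.** *If $\hat d_j\ge\hat d>0$ for all but at most $N/\hat d$ columns, then the model is $d$-mobile with $d=\hat d/(18\log N)$. Also, $\sigma^2\ge\hat I/2-8N\log N$.*

The proof is in Appendix D.

## 4 Examples: Habitat Blocks and Citation Networks

**Habitat blocks.** Consider an idealized form of the bird example in [4]. Let $m=n$ be even and let all margins be $n/2$. Put $s_i=1$ for $i\le n/2$ and $s_i=-1$ otherwise. Give a fixed weight $\omega>1$ to the preferred cells, where $s_is_j=1$, and weight 1 to the others.

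Then $\hat p_{ij}=\frac12+\lambda s_is_j$, where $(1+2\lambda)/(1-2\lambda)=\sqrt\omega$. Theorem 5 gives $L=O(\sqrt N\log^2N)$. Let $T$ count the 1's in preferred cells. Using $n^2/4$ submatrices that each meet all four blocks, we see that $\sigma$ has order at least $N$. So the errors in Theorems 1 and 3(a, b) are $O(N^{-1/4}\log N)$.

By symmetry and (11) below, $P=\frac12+\lambda_ns_is_j$ with $\lambda_n\to\lambda$. Substituting in (12) gives

$$\langle\nabla Q(P),A\rangle=\text{constant}+(4\lambda^3+o(1))\,n^2T.$$

By Theorem 4, the C-score is asymptotically normal and its correlation with $T$ tends to 1. To first order, it measures only the habitat preference that the weights describe.

**Citation networks.** Let $m=n$, and make all cells on or above the diagonal structural zeros, as in the monotonic example of [4]. Suppose that, for a fixed $\delta>0$, we have $\hat p_{ij}\in[\delta,1-\delta]$ below the diagonal, outside a bounded number of rows and columns. Then $\hat d$ can be taken of order $\sqrt N$, so $L=O(N^{3/4}\log^2N)$. Every linear statistic with $\hat I$ of order $N^2$ is normal up to an error $O(N^{-1/8}\log N)$.

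## 5 Discussion

For statistics of large variance, the weighted null distribution is close to normal and the weight parameters can be estimated in the usual way. This remains true when swaps fail to connect the sample space.

There are three limitations. First, we have not found the exact threshold for general $d$. It lies between $N/d$ and $N(\log N)^{3/2}/\sqrt d$. Second, Theorem 1 does not cover very sparse square matrices, and in particular does not recover Hoeffding's theorem. By Theorem 2, that case needs further assumptions. Third, we give no formulas for $\mu$ and $\sigma$, which must still be computed or simulated.

## Appendix A: Splitting Two Matrices into Circuits

**The difference graph.** Let $A,A'$ be independent with law $\mathbb P_\theta$, and put $\Sigma=A+A'$ and $H=A-A'$. Let $D$ be the bipartite graph on rows and columns whose edges are the cells with $\Sigma_{ij}=1$. Direct an edge from row to column if $H_{ij}=1$, and the other way if $H_{ij}=-1$. This orientation is *balanced*: each vertex $v$ has the same number $k_v$ of incoming and outgoing edges.

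Conversely, $\Sigma$ and any balanced orientation of $D$ determine a pair with the correct margins. The probability of a pair depends only on $\Sigma$. So, given $\Sigma$, the orientation is uniform among balanced ones.

**The circuits.** Take any loopless multigraph with a uniform balanced orientation. Choose a set of vertices, called *anchors*, independently of the orientation.

At every other vertex, match incoming to outgoing edges uniformly at random. This splits the edges into closed trails that meet no anchor, and *segments*, which run from an anchor to an anchor with none in between.

At each anchor, order the outgoing segments uniformly at random. Let each anchor with an unused outgoing segment point along the first one. By balance, the pointers contain a cycle. Remove all pointer cycles, call them layer $F_1$, and repeat to obtain $F_2,F_3,\dots$. These cycles and the anchor-free closed trails are the *circuits*. A circuit visits each anchor at most once.

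**Lemma 1.** *Given the anchors, the undirected circuits and their layers, the directions of the circuits are independent and uniform.*

*Proof.* Each vertex has $k_v!$ possible matchings or orders. So all choices of orientation, matchings and orders are equally likely. The output is a partition of the edges into directed closed trails, each visiting every anchor at most once. Those that meet anchors are arranged in layers such that

1. circuits in the same layer share no anchor;
2. every circuit in $F_{a+1}$ shares an anchor with a circuit in $F_a$.

Any such arrangement determines an orientation, matchings and orders, with segments ordered by layer. We check that the procedure returns this arrangement. Let $a(v)$ be the first layer containing the anchor $v$. The function $a$ cannot increase along a pointer, so it is constant on a pointer cycle. That cycle is therefore a circuit of the arrangement with no anchor in an earlier layer. By condition 2 it lies in $F_1$. Every circuit of $F_1$ is a pointer cycle, so the first round removes exactly $F_1$, and we continue by induction.

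The output is thus uniform over all arrangements. Reversing any one circuit preserves conditions 1 and 2. ∎

Apply this to $D$. Give a directed edge the *value* $x_e=H_{ij}z_{ij}$. Let $y_\gamma$ be the absolute value of the sum of the values on the circuit $\gamma$. Let $\mathcal G$ record $\Sigma$, the anchors, the undirected circuits and their layers. With $T'=T(A')$, we obtain

$$X:=T-T'=\sum_\gamma\epsilon_\gamma y_\gamma,\tag{3}$$

where the signs $\epsilon_\gamma$ are independent and uniform given $\mathcal G$. The variables $S=T+T'$ and $V=\sum_\gamma y_\gamma^2$ are $\mathcal G$-measurable. Also $\mathbb E_\theta V=2\sigma_\theta^2$ and $\sum_\gamma y_\gamma\le N^2$.

If all vertices are anchors, the circuits are simple cycles, and so $y_\gamma\le2\min(m,n)$.

**One row or column.** The next bounds can also be derived from negative dependence [23].

**Lemma 2.** *Let $Y=\sum_iu_ia_{ij}$ or $Y=\sum_iu_i(1-a_{ij})$, with $u_i\in[0,1]$. Then*

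$$\mathbb Ee^{-Y}\le e^{-0.6\,\mathbb EY},\qquad\mathbb P(|Y-\mathbb EY|\ge x)\le2e^{-2x^2/N}\quad(x\ge0).$$

*The same holds for a row.*

*Proof.* Make all vertices anchors. A circuit through column $j$ has $y_\gamma^2=(u_i-u_{i'})^2\le u_i^2+u_{i'}^2$, and a cell lies in $D$ with probability $2\operatorname{Var}(a_{ij})$. Hence

$$\operatorname{Var}Y\le\sum_iu_i^2\operatorname{Var}(a_{ij})\le\min(\mathbb EY,N/4).$$

This holds under every tilt by $Y$, and the bound $N/4$ gives the tail estimate. If $f(s)$ is the mean of $Y$ under the tilt $e^{-sY}$, then $f'\ge-f$. So $\log\mathbb Ee^{-Y}=-\int_0^1f\le-(1-e^{-1})f(0)$. ∎

For a column, $k_j=\sum_ia_{ij}(1-a'_{ij})$. Applying Lemma 2 first to $A$ and then to $A'$ gives

$$\mathbb Ee^{-k_j}\le e^{-0.36\,d_j}.\tag{4}$$

## Appendix B: Bounding the Circuits

Write $\ell=\log N$, and let $400\ell\le k\le N$. Call a column *heavy* if $k_j\ge k$. Make every other column an anchor. Make each row an anchor independently with probability $\delta=400\ell/k$.

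**Lemma 3.** *Fix $\Sigma$ and $z$, and let $b$ be the number of columns that are not heavy. With conditional probability at least $1-N^{-11}$,*

$$\max_\gamma y_\gamma\le C\Big(b+\frac{N\ell}k\Big)\sqrt{k\ell}.$$

*Proof.* Put $t=\lfloor k/4\rfloor$. Each high-probability statement below fails with probability at most $N^{-13}$ after the relevant union bound, if $C$ is large enough.

**Anchors.** By Chernoff bounds, at most $2\delta N$ rows are anchors. Also, every heavy column $j$ has at least $\delta k_j/2$ outgoing edges to anchor rows. This uses that $D$ is simple, so the $k_j$ outgoing edges lead to distinct rows.

**Balance of values.** Perform the matchings at the non-anchor rows. Replace each matched pair by one edge whose value is the sum of the two values. We get a loopless multigraph $G$ with $|x_e|\le2$, whose non-anchor vertices are the heavy columns. The number of available matchings does not depend on the orientation. So, given the undirected pairs, the orientation of $G$ is uniform among balanced ones.

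Let $\mathrm{in}(j)$ and $\mathrm{out}(j)$ be the mean values of the incoming and outgoing edges of $G$ at $j$. Apply Lemma 1 separately to $G$, with all vertices as anchors. It represents the sum of the values at $j$ as $k_j$ terms of size at most 4, with conditionally independent signs. Hoeffding's inequality gives

$$|\mathrm{in}(j)+\mathrm{out}(j)|\le C\sqrt{\ell/k}\qquad\text{for all heavy }j.\tag{5}$$

Now condition on the oriented graph $G$. The matchings at heavy columns are still uniform.

**Trail length.** From any edge $e_0$ of $G$, reveal its successors $e_1,e_2,\dots$. Stop on reaching an anchor, on choosing $e_0$ again, or after $t$ steps. Let $v_s$ be the tail of $e_s$.

Given the past, $e_s$ is uniform among the outgoing edges at $v_s$ other than $e_1,\dots,e_{s-1}$. None of those earlier edges leads to an anchor. So each step reaches an anchor with probability at least $\delta/2$. Since $e^{-\delta t/2}\le N^{-25}$, every segment and every anchor-free closed trail has at most $t+1$ edges.

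**Forward sums.** In the same exploration, put $\xi_s=x_{e_s}-\mathrm{out}(v_s)$, with $\xi_s=0$ after stopping. Let $R_j(s)$ be the sum of $\xi_{s'}$ over steps $s'\le s$ with $v_{s'}=j$. Put $R(s)=\sum_jR_j(s)$ and $R^*=\max_{j,s}|R_j(s)|$.

The centered outgoing values at a column sum to zero. So if $n_s$ earlier steps were taken from $v_s$, then

$$\mathbb E[\xi_s\mid\text{past}]=-\frac{R_{v_s}(s-1)}{k_{v_s}-n_s}.$$

The denominator is at least $3t$. The absolute values of these conditional means therefore sum to at most $R^*/3$.

By Azuma's inequality, the martingale parts of $R$ and of every $R_j$ stay below $u=C\sqrt{t\ell}$ in absolute value. Hence $R^*\le u+R^*/3$, and so $|R(s)|\le u+R^*/3\le3u/2$. This holds for all $e_0$ and $s$. The same argument applies to exploration backwards, with $\mathrm{in}$ in place of $\mathrm{out}$.

**Adding the two directions.** Let $e_0,\dots,e_q$ be a segment or an anchor-free closed trail, so that $q\le t$. Then

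$$2\sum_{s=0}^qx_{e_s}=x_{e_0}+x_{e_q}+\sum_{s=1}^q\big[x_{e_s}-\mathrm{out}(v_s)\big]+\sum_{s=1}^q\big[x_{e_{s-1}}-\mathrm{in}(v_s)\big]+\sum_{s=1}^q\big[\mathrm{in}(v_s)+\mathrm{out}(v_s)\big].$$

The first sum on the right is a forward sum from $e_0$, and the second is a backward sum from $e_q$. The third is bounded using (5). The total is at most $C\sqrt{k\ell}$ in absolute value.

Finally, there are at most $b+2\delta N$ anchors, and a circuit has no more segments than that. ∎

**Lemma 4.** *There are an absolute constant $C_0\ge400$ and a rule for choosing anchors, not depending on $\theta$, such that $K=C_0L$ satisfies*

$$\mathbb P_\theta\big(\max_\gamma y_\gamma>K\big)\le N^{-10}\qquad\text{for }|\theta|\le2/K.\tag{6}$$

*At $\theta=0$ this also holds when the coefficients $z_{ij}\in[-1,1]$ are functions of $\Sigma$.*

*Proof.* If $L=\min(m,n)$ or $d<40000\ell$, then $2\min(m,n)\le400L$, and we make all vertices anchors.

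Otherwise use Lemma 3 with $k=d/100$. Write $d_j(\theta)$ for $d_j$ under $\mathbb P_\theta$, and let $J$ be the set of columns with $d_j(0)\ge d$. Suppose $d_j(\theta)\ge d/10$ for all $j\in J$. By (4), all columns of $J$ are heavy except with probability $Ne^{-0.026d}$. In that event $b\le N/d$. So Lemma 3 gives (6) at this $\theta$, for a suitable $C_0$. Since Lemma 3 is conditional on $\Sigma$, the last assertion follows as well.

At any such $\theta$, equations (3) and (6) give

$$\Big|\frac{d}{d\theta}\mathbb E_\theta a_{ij}\Big|=\frac12\big|\mathbb E_\theta[H_{ij}X]\big|\le K\operatorname{Var}_\theta(a_{ij})+N^{-8},$$

because only the circuit through $(i,j)$ contributes. Hence $|d_j'|\le Kd_j+N^{-7}\le1.1Kd_j$ for $j\in J$. Since $e^{-2.2}>1/10$, no $d_j(\theta)$ with $j\in J$ can fall to $d/10$ while $|\theta|\le2/K$. ∎

## Appendix C: Proofs of Theorems 1 and 3

The proof of Theorem 1 uses only (3), (6) and $K\ge3$. If $\sigma<K$, the Kolmogorov bound is trivial, so assume $\sigma\ge K$. Put $\psi(\theta)=\log\mathbb Ee^{\theta T}$ and $v=\psi''$, so that $v(\theta)=\sigma_\theta^2>0$.

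**A differential inequality.** The second and fourth cumulants of $X$ are $2v$ and $2v''$, so $\mathbb E_\theta X^4=2v''+12v^2$. By (3), $\mathbb E[X^4\mid\mathcal G]=3V^2-2\sum y_\gamma^4$. Therefore

$$v''=\frac32\operatorname{Var}_\theta V-\mathbb E_\theta\sum_\gamma y_\gamma^4.\tag{7}$$

The rule that produces the circuits does not depend on $\theta$. So the joint law of the matrices and circuits depends on $\theta$ only through the tilt $e^{\theta S}$. Differentiating $2v=\mathbb E_\theta V$ gives $2v'=\operatorname{Cov}_\theta(V,S)$. As $\operatorname{Var}_\theta S=2v$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_\theta V\ge2(v')^2/v$.

If $|\theta|\le2/K$ and $v\ge1$, then (6) gives $\mathbb E_\theta\sum y_\gamma^4\le2K^2v+N^{-2}\le3K^2v$. At such points, $u=v'/v$ satisfies

$$u'\ge2u^2-3K^2.\tag{8}$$

**Stability of the variance.** Suppose $|\theta_0|\le1/K$, $v(\theta_0)\ge1$ and $u(\theta_0)\ge2K$. To the right of $\theta_0$, both $v$ and $u$ then increase, and (8) gives $u'\ge u^2$. Thus $(1/u)'\le-1$, and $u$ becomes infinite by $\theta_0+1/(2K)$. This is impossible, because $u$ is smooth. The case $u(\theta_0)\le-2K$ is excluded in the same way, moving to the left.

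So $|u|\le2K$ wherever $|\theta|\le1/K$ and $v\ge1$. Since $v(0)\ge9>e^2$, the function $v$ stays above 1 on this interval. This proves (2).

**Concentration of $V$.** Average (7) over $[0,1/\sigma]$ and use $|v'|\le2Kv\le CK\sigma^2$. We find $\theta_1$ in this interval with $\operatorname{Var}_{\theta_1}V\le CK\sigma^3$.

By (2), $\psi(\theta)+\psi(-\theta)\le e^2$ for $|\theta|\le1/\sigma$. Under the joint law at $\theta_1$, the density of the joint law at 0 therefore has second moment $e^{2\psi(\theta_1)+2\psi(-\theta_1)}\le C$. By Cauchy–Schwarz, $\mathbb E|V-2v(\theta_1)|\le C\sqrt{K\sigma^3}$. With $U=V/(2\sigma^2)$ and $\rho=K/\sigma$, we have $\mathbb EU=1$, and so

$$\mathbb E|U-1|\le C\sqrt\rho.\tag{9}$$

Also $\mathbb Ee^{\pm X/\sigma}\le C$ and $\mathbb EV^2\le\mathbb EX^4$, so $\mathbb EU^2\le C$.

**Normal approximation.** Put $Z=(T-\mu)/\sigma$. Reversing the circuit $\gamma$ changes $T$ to $T-\epsilon_\gamma y_\gamma$. Hence, for Lipschitz $g$,

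$$\mathbb E[Zg(Z)]=\frac1\sigma\mathbb E[Xg(Z)]=\frac1{2\sigma^2}\mathbb E\sum_\gamma y_\gamma^2\int_0^1g'\Big(Z-\frac{s\epsilon_\gamma y_\gamma}\sigma\Big)ds.$$

Let $g$ be the bounded solution of $g'(w)=wg(w)+\mathbf 1\{w\le x\}-\Phi(x)$. The functions $|g|$, $|g'|$ and $|wg(w)|$ are at most 1 [22, Lemma 2.3]. So for $|h|\le\rho$,

$$g'(Z-h)\ge Zg(Z)+\mathbf 1\{Z\le x-\rho\}-\Phi(x)-\rho(|Z|+1).$$

Insert this in the identity above, and use (6) and $U\le N^4$ for the exceptional event. We get

$$\mathbb P(Z\le x-\rho)-\Phi(x)\le2\,\mathbb E|U-1|+\rho\,\mathbb E[U(|Z|+1)]+3N^{-6}.$$

The right side is at most $C\sqrt\rho$, by (9) and $\sigma\le N^2$. The corresponding upper bound on $g'$ controls $\Phi(x)-\mathbb P(Z\le x+\rho)$ in the same way. Theorem 1 follows. ∎

**Proof of Theorem 3.** We may assume that $\rho$ is small. Let $\theta=x/\sigma$ with $0<|x|\le\rho^{-1/4}$. By (2),

$$\psi'(\theta)=\mu+\sigma\big(x+O(\sqrt\rho)\big),\qquad\frac{\psi(\theta)}\theta=\mu+\sigma\Big(\frac x2+O(\sqrt\rho)\Big),\qquad\frac{\sigma_\theta}\sigma=1+O(\rho^{3/4}).$$

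For (a), take $\theta>0$ by symmetry. The distance equals $\mathbb P(T\le\psi(\theta)/\theta)-\mathbb P_\theta(T\le\psi(\theta)/\theta)$. The model $\mathbb P_\theta$ satisfies (6) with $2K$ in place of $K$, so the normal approximation applies to both terms. This gives $\Phi(x/2)-\Phi(-x/2)+O(\sqrt\rho)$. Larger $x$ are covered because the distance increases with $\theta$.

For (b), note that $\hat\theta\le\theta$ exactly when $T\le\psi'(\theta)$. This gives the first bound for $|x|\le\rho^{-1/4}$, and monotonicity handles the other $x$. The event $|\sigma\hat\theta|\le\rho^{-1/4}$ has probability $1-O(\sqrt\rho)$. On it, $\sigma_{\hat\theta}\hat\theta=\sigma\hat\theta+O(\sqrt\rho)$, which gives the second bound.

For (c), let $T$ have $p$ coordinates and fix $h\ne0$. After its coefficients are scaled into $[-1,1]$, the statistic $h\cdot\Gamma^{-1/2}T$ has standard deviation at least $\sqrt{\lambda_{\min}(\Gamma)/p}$. By Theorem 1, $\Gamma^{-1/2}(T-\mu)$ is therefore asymptotically standard normal. By (2), the log-likelihood ratio at $\Gamma^{-1/2}h$ is

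$$h\cdot\Gamma^{-1/2}(T-\mu)-|h|^2/2+o(1).$$

It is concave in $h$, so the error is uniform on compact sets and the maximizer is $\Gamma^{-1/2}(T-\mu)+o_P(1)$, as in [24]. ∎

## Appendix D: Proof of Theorem 5

**Comparison with independent entries.** Turn all frozen cells into structural zeros, adjust the margins, and delete empty rows and columns. The matrix $\mathbb EA$ is feasible for the concave program and lies in $(0,1)$ on the remaining cells. So $\hat P$ also lies in $(0,1)$ there, and Lagrange multipliers give

$$\hat p_{ij}=\frac{\alpha_i\beta_jw_{ij}}{1+\alpha_i\beta_jw_{ij}}.$$

The positive numbers $\alpha_i,\beta_j$ minimize $F=\prod\alpha_i^{-r_i}\prod\beta_j^{-c_j}\prod(1+\alpha_i\beta_jw_{ij})$, since they are a critical point and $\log F$ is convex in their logarithms.

Let $\hat{\mathbb P}$ have independent entries with means $\hat P$. Conditioning it on the margins gives $\mathbb P$, and the conditioning event has probability $\kappa/\min F$. Barvinok [11, Section 2] proves, for all non-negative weights, that

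$$\frac\kappa{\inf F}\ge\frac{(mn)!}{(mn)^{mn}}\prod_i\frac{(n-r_i)^{n-r_i}}{(n-r_i)!}\prod_j\frac{c_j^{c_j}}{c_j!}.$$

Since $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$, the right side is at least $(e\sqrt N)^{-N}\ge N^{-2N}$. Restoring the frozen cells, we have

$$\mathbb P(\,\cdot\,)\le N^{2N}\,\hat{\mathbb P}(\,\cdot\,).\tag{10}$$

Let $Y$ be a sum of $[0,1]$-valued terms that are independent under $\hat{\mathbb P}$. Then $e^{-\mathbb EY}\le\mathbb Ee^{-Y}\le N^{2N}e^{-\hat{\mathbb E}Y/2}$. Hence $\mathbb EY\ge\hat{\mathbb E}Y/2-2N\log N$.

**Mobility.** Let $J$ be the set of columns with $\hat d_j\ge\hat d$ and $d_j<\hat d/4$. Apply the same argument to two independent matrices, with $Y=\sum_{j\in J}\sum_ia_{ij}(1-a'_{ij})$. It gives

$$|J|\hat d/4\ge|J|\hat d/2-4N\log N.$$

So at most $(1+16\log N)N/\hat d\le N/d$ columns have $d_j<\hat d/4$. Since $d\le\hat d/4$, the model is $d$-mobile.

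**Variance.** Condition on all cells outside the chosen submatrices and on the margins of each submatrix. The submatrices become independent. Each one that is a checkerboard contributes $\zeta^2\pi^+\pi^-/(\pi^++\pi^-)^2\le4$ to the conditional variance of $T$.

Let $4Y$ be the sum of these contributions. Then $\sigma^2\ge4\,\mathbb EY$ and $4\,\hat{\mathbb E}Y=\hat I$, which gives the claim. ∎

We also record a consequence of (10). Let $\|M\|_\square$ be the largest absolute sum of the entries of a submatrix of $M$. Use Hoeffding's inequality under $\hat{\mathbb P}$ and a union bound over the $2^N$ submatrices. With $\mathbb P$-probability at least $1-N^{-12}$,

$$\|A-\hat P\|_\square\le CN^{3/2}\sqrt{\log N}.\tag{11}$$

Taking expectations gives the same bound for $\|P-\hat P\|_\square$.

## Appendix E: Proof of Theorem 4

Put $R(A)=Q(A)-\langle\nabla Q(P),A\rangle$. Expanding $Q(\Sigma/2\pm H/2)$, the even terms cancel, and

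$$R(A)-R(A')=\langle\nabla Q(\Sigma/2)-\nabla Q(P),H\rangle+R_3.$$

Here $R_3$ is a sum of products $H_{e_1}H_{e_2}H_{e_3}$ over three-edge paths of $D$. Its coefficients depend only on $\Sigma$ and are bounded by 1.

**The cubic term.** Use Lemma 1 with all vertices as anchors. Each circuit then has at most $N$ edges, and at most two at any vertex. Each of the at most $N^4$ paths gives a monomial of degree three or one in the circuit signs.

A given monomial of degree three arises from $O(N)$ paths, because the middle edge leaves $O(1)$ choices for the other two. The monomial $\epsilon_\gamma$ arises when one edge is on $\gamma$ and the other two share a circuit. There are $O(N|\gamma|)$ such paths: after choosing the edge on $\gamma$ and an adjacent edge, $O(1)$ choices remain. Distinct monomials are orthogonal given $\mathcal G$, so

$$\mathbb ER_3^2\le CN\cdot N^4+CN^2\,\mathbb E\sum_\gamma|\gamma|^2\le CN^5.$$

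**The linear term.** For any matrix $M$,

$$\nabla Q(M)_{ij}=\sum_{i'\ne i,\,j'\ne j}\big[M_{i'j'}(1-M_{i'j})(1-M_{ij'})-(1-M_{i'j'})M_{i'j}M_{ij'}\big].\tag{12}$$

Replace $\Sigma/2$ by $P$ one factor at a time, beginning with the factor indexed by $(i',j')$. The first replacement costs at most $2\|\Sigma/2-P\|_\square$, which (11) controls. Each later replacement costs at most a sum of $O(N)$ absolute values of centered statistics of a single row or column. These have fixed coefficients in $[0,1]$, so Lemma 2 applies to them.

Hence, with probability at least $1-N^{-10}$, every entry of $\nabla Q(\Sigma/2)-\nabla Q(P)$ is at most $B=CN^{3/2}\sqrt{\log N}$ in absolute value. This event depends only on $\Sigma$. Apply Lemma 4 with $z$ equal to that matrix divided by $B$ on the event, and 0 elsewhere. Since $V\le N^2\max y_\gamma$, the linear term has second moment at most

$$B^2(KN^2+1)+1\le CN^5L\log N.$$

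Together with the cubic bound, this proves the bound on $\operatorname{Var}R$.

**Normality.** Put $\eta=N^5L\log N/\tau^2$, which we may assume is small. Let $T$ have coefficients $z=\nabla Q(P)/N^2$. Then $N^2\sigma/\tau=1+O(\sqrt\eta)$, and so

$$\sigma^2\ge\frac{\tau^2}{4N^4}\ge\frac{L^2}{4\eta}.$$

By Theorem 1, $(T-\mu)/\sigma$ is within $C\eta^{1/4}$ of normal. It differs from $(Q-\mathbb EQ)/\tau$ by a variable with second moment $O(\eta)$. By Chebyshev's inequality, this adds at most $C\eta^{1/3}$ to the Kolmogorov distance. ∎
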